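\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Async}{\mathcal{L}_{\mathrm{Async}}}
\newcommand{\gtie}{g_{\mathrm{tie}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Two Arms Are Enough: A Short Impossibility Proof\\
for Asynchronous Local Index Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An asynchronous local index algorithm scores each arm of a stochastic bandit from that arm's own rewards, and revises the score only after pulling the arm. Gore and Kalyanakrishnan proved that every such algorithm has an instance on which its regret is not polylogarithmic. Their proof embeds a two-armed execution in a three-armed one and then invokes the Lai--Robbins lower bound. We give a short, self-contained proof that needs neither step. It compares the running minima of three index sequences, using only a union bound, Markov's inequality, and the probability that a fair coin shows $k$ zeros in a row. The bad instance can always be taken from three explicit two-armed Bernoulli instances. A longer chain of the same comparisons also excludes some rates that exceed every power of $\log T$.
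\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner repeatedly picks one of several arms and collects a random reward from it. The reward distributions are unknown, so some pulls must be spent on arms that turn out to be inferior. Regret measures the cost of those pulls. We study it in the model of \citet{gore2026}, which we now recall.

\paragraph{The Bandit Instance.}
An instance $\nu$ is a finite collection of at least two arms. Each arm $b$ has a reward distribution on $[0,1]$, with mean $\mu_b$, and a \emph{label} $\ell(b)\in\mathbb{N}$. The labels within an instance are distinct, but need not be consecutive. We write $(a,b)$ for the instance made of the arms $a$ and $b$, listing the better arm first.

\paragraph{The Algorithm.}
In each round an algorithm $\mathcal{A}$ pulls one arm and sees an independent sample from its distribution. Let $N_b(T)$ count the pulls of $b$ in the first $T$ rounds, and let $\mu^\ast$ be the largest mean. The regret is
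\[
R_T(\mathcal{A},\nu)=\sum_b(\mu^\ast-\mu_b)\,\EE[N_b(T)].
\]
Once $\mathcal{A}$ is fixed, we write $R_T(a,b)$ for its regret on $(a,b)$. The regret on an instance is \emph{polylogarithmic} if it is $O((\log T)^c)$ for some $c>0$.

Logarithmic regret on every instance is attained by UCB \citep{auer2002}, whose indices involve the round number, and by Thompson Sampling \citep{agrawal2012}, which redraws all indices in each round. The main theorem of \citet{gore2026} says that an index algorithm with no global information and no such redrawing cannot guarantee even polylogarithmic regret. Our purpose is to give a simpler proof of that theorem.

\subsection{Algorithm Classes}

\paragraph{Tie-Breaking.}
A \emph{deterministic tie-breaking rule} is any function $\gtie$ that selects a member of each non-empty finite set of labels. We say that $b$ \emph{wins ties against} $a$ if $\gtie(\{\ell(a),\ell(b)\})=\ell(b)$. This relation need not be transitive.

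\begin{definition}[The class $\Async$; \citealp{gore2026}]
An \emph{asynchronous local index algorithm} is specified by a measurable index function $f$ and a rule $\gtie$. After $j\ge0$ pulls with rewards $X_{b,1},\dots,X_{b,j}$, arm $b$ holds the index
\[
M_b(j)=f\big(\ell(b),\,(j,X_{b,1},\dots,X_{b,j}),\,S_b^j\big)
\]
until it is next pulled. Here $S_b^j$ is a string of fresh random bits whose length, possibly zero or infinite, is a function of $(j,X_{b,1},\dots,X_{b,j})$. In each round the algorithm applies $\gtie$ to the labels of the arms with the largest index, and pulls the selected arm.
\end{definition}

\subsection{Our Results}

\paragraph{Three two-armed instances rule out polylogarithmic regret.}
Every algorithm in $\Async$ fails to have polylogarithmic regret on a suitably labelled Bernoulli instance with means
\begin{equation}
\big(\tfrac13,\tfrac16\big),\qquad
\big(\tfrac16,0\big),\qquad\text{or}\qquad
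\big(\tfrac12,\tfrac13\big).
\label{eq:instances}
\end{equation}
This is Theorem~\ref{thm:main}. As in the original statement, the index may be randomized and may depend on the label, the deterministic tie-breaking rule is arbitrary, and a single instance defeats all exponents $c$. Section~\ref{sec:minimum} contains the entire proof.

\paragraph{The argument extends to other instances and rates.}
Section~\ref{sec:extensions}, which the main proof does not use, gives two variations. One allows general reward distributions. The other needs only the labels $1$ and $2$, and excludes rates such as $o(\exp((\log\log T)^2))$.

\section{Related Work}

The only earlier proof that we know of is in Section~3.1 of \citet{gore2026}. It shows, by induction with a case analysis of ties, that the two inferior arms of a three-armed instance replay a two-armed execution up to a random horizon. It then truncates that horizon and composes two regret bounds. The outcome contradicts the in-probability lower bound of \citet{lai1985}, once that bound is extended to randomized algorithms. We keep three ideas from this proof: sampling each arm's randomness in advance, choosing labels to suit the tie-breaking rule, and composing two regret bounds through an arm of intermediate quality.

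The running minimum of an index sequence is a classical tool for discounted bandits. It is the lower envelope of \citet{mandelbaum1986} and the prevailing charge in the proof of the Gittins index theorem by \citet{weber1992}; see also \citet{kaspi1998}. That literature observes that an index policy pulls arms in the order of their running minima. Lemma~\ref{lem:compare} combines this observation with Markov's inequality.

Disguising a good arm as a bad one is the idea behind the lower bound of \citet{lai1985}. The disguise is simplest when the bad arm always pays zero, a case used, for example, by \citet{salomon2011}. We need only that case for the main theorem, and it reduces to conditioning on one event.

What we add is the use of the order on running minima to link separate two-armed instances. Transitivity of this order replaces the embedding, all horizons become deterministic, and no regret lower bound has to be quoted.

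\section{Asynchronous Local Algorithms}

An arm that reports a low index must wait until its rival reports one at least as low. The lowest indices reported therefore decide how the pulls are shared. Section~\ref{sec:minimum} turns this into the impossibility theorem, and Section~\ref{sec:extensions} varies the construction. Throughout, $\mathcal{A}\in\Async$ is fixed.

\subsection{The Running Minimum}
\label{sec:minimum}

\paragraph{Presampling.}
Give each arm $b$ an i.i.d.\ reward tape $X_{b,1},X_{b,2},\dots$ and an independent \emph{bit tape}. The bit tape holds, for each $j\ge0$, an infinite string of independent fair bits, of which $S_b^j$ is a prefix. These tapes and the label determine the whole sequence $M_b(0),M_b(1),\dots$, whatever arm $b$ competes with. For $n\ge1$ put
\[
m_b(n):=\min\{M_b(0),\dots,M_b(n-1)\}.
\]

\begin{lemma}[Comparing running minima]
\label{lem:compare}
Let $a$ and $b$ have distinct labels and independent tapes, with $\Delta:=\mu_a-\mu_b>0$. For all integers $p,q\ge1$,
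\[
\PP\big(m_a(p)<m_b(q)\big)\le\frac{R_{p+q}(a,b)}{\Delta\,q}.
\]
If $b$ wins ties against $a$, the same bound holds for $\PP\big(m_a(p)\le m_b(q)\big)$.
\end{lemma}

\begin{proof}
Run $\mathcal{A}$ on $(a,b)$. We claim that the event in question forces $N_b(p+q)\ge q$. Otherwise $a$ is pulled more than $p$ times in the first $p+q$ rounds, so in one of these rounds it is pulled while its index is $m_a(p)$. At that moment $b$ has had fewer than $q$ pulls, so its index is at least $m_b(q)$. The algorithm would then have pulled $b$, a contradiction. By Markov's inequality, the event has probability at most $\EE[N_b(p+q)]/q=R_{p+q}(a,b)/(\Delta q)$.
\end{proof}

The plan is to apply the lemma around a cycle. Take arms with $\mu_x>\mu_y>\mu_z=0$. Under polylogarithmic regret, $x$ typically collects $4^k$ pulls before $y$ collects some power of $k$, and $y$ collects that many before $z$ collects $k$. Both statements compare running minima, so they can be chained: $x$ collects $4^k$ pulls before $z$ collects $k$. But an arm $w$ that is better than $x$ can imitate $z$ for $k$ pulls with probability $2^{-k}$. This produces regret of order $2^k$ within about $4^k$ rounds.

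\begin{theorem}
\label{thm:main}
For every $\mathcal{A}\in\Async$, whatever its index function and deterministic tie-breaking rule, there is an instance $\nu$ such that $R_T(\mathcal{A},\nu)$ is not $O((\log T)^c)$ for any $c>0$. One can take $\nu$ to be a two-armed Bernoulli instance with means as in \eqref{eq:instances}.
\end{theorem}

\begin{proof}
Let $z,y,x,w$ be Bernoulli arms with means $0,\frac16,\frac13,\frac12$. Assign the labels $1$ and $2$ to $x$ and $z$ so that $x$ wins ties against $z$, and give $y$ the label $3$. Let $w$ have the same label and bit tape as $z$. Apart from this, all tapes are independent.

Fix integers $T,n,k\ge1$. Since $m_x(T)\ge m_y(n)\ge m_z(k)>m_x(T)$ is impossible,
\begin{equation}
1\le\PP\big(m_x(T)<m_y(n)\big)+\PP\big(m_y(n)<m_z(k)\big)+\PP\big(m_z(k)\le m_x(T)\big).
\label{eq:cycle}
\end{equation}
Let $E$ be the event that the first $k$ rewards of $w$ are zero. It has probability $2^{-k}$, it is independent of the tapes of $x$ and $z$, and on it $m_w(k)=m_z(k)$. Hence
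\begin{equation}
\PP\big(m_z(k)\le m_x(T)\big)
=2^k\,\PP\big(E,\ m_z(k)\le m_x(T)\big)
\le2^k\,\PP\big(m_w(k)\le m_x(T)\big).
\label{eq:imitate}
\end{equation}
Insert \eqref{eq:imitate} into \eqref{eq:cycle} and apply Lemma~\ref{lem:compare} to $(x,y)$, $(y,z)$ and $(w,x)$. Each gap is $\frac16$, and $x$ wins ties against $w$, so
\begin{equation}
\frac16\le\frac{R_{T+n}(x,y)}{n}+\frac{R_{n+k}(y,z)}{k}+\frac{2^k\,R_{k+T}(w,x)}{T}.
\label{eq:three}
\end{equation}
If all three regrets were polylogarithmic, one integer exponent $c\ge1$ would serve for all of them. With $T=4^k$ and $n=k^{c+1}$, the right-hand side of \eqref{eq:three} would be
\[
O\!\left(\frac{k^c}{k^{c+1}}+\frac{(\log k)^c}{k}+\frac{k^c}{2^k}\right),
\]
which tends to $0$ as $k\to\infty$. This contradicts \eqref{eq:three}.
\end{proof}

\subsection{Other Instances and Rates}
\label{sec:extensions}

An algorithm is \emph{uniformly good} if its regret is $o(T^\beta)$ for every $\beta>0$ on every instance. For such algorithms, \citet{gore2026} locate the failure on a triple of arms from a regular parametric family, or on its two inferior arms. Our argument gives this conclusion too, with our choice of labels and with no parametric assumption.

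\begin{proposition}
\label{prop:general}
Let $\mathcal{A}\in\Async$ be uniformly good. Let $x,y,z$ have any reward distributions with $1>\mu_x>\mu_y>\mu_z$, and distinct labels such that $x$ wins ties against $z$. If the regret on $(y,z)$ is polylogarithmic, then neither the regret on $(x,y)$ nor the regret on the three-armed instance $(x,y,z)$ is polylogarithmic.
\end{proposition}

\begin{proof}
Choose an integer $d\ge2$ with $1-1/d>\mu_x$. Let $w$ have the label and bit tape of $z$. Using independent coins, let $X_{w,j}$ copy $X_{z,j}$ with probability $1/d$ and equal $1$ otherwise. Then $\mu_w>\mu_x$. Take $E$ to be the event that the first $k$ coins all choose to copy. As before we obtain \eqref{eq:three}, with $d^k$ in place of $2^k$ and the least of the three gaps in place of $\frac16$. For $T=d^{2k}$ the last term tends to $0$, because $\mathcal{A}$ is uniformly good. If the other two regrets were polylogarithmic with a common integer exponent $c$, their terms would also tend to $0$ for $n=k^{c+1}$, a contradiction.

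On $(x,y,z)$, the proof of Lemma~\ref{lem:compare} shows that $m_x(T)<m_y(n)$ forces at least $n$ of the first $T+n$ pulls to go to $y$ or $z$. Each such pull costs at least $\mu_x-\mu_y$. The regret on $(x,y,z)$ may therefore replace the regret on $(x,y)$ in the argument above.
\end{proof}

Each additional arm in the cycle composes the regret bound with itself once more. Write $\phi^{\circ r}$ for the $r$-fold iterate of a function $\phi$.

\begin{theorem}[Longer cycles]
\label{thm:long}
Let $\phi:[1,\infty)\to[1,\infty)$ be non-decreasing and unbounded. Suppose that, for some $r\ge1$ and all large $t$, we have $\phi(t)\le\sqrt t$ and $\phi^{\circ r}(t)\le\log t$. Then every $\mathcal{A}\in\Async$ has a two-armed Bernoulli instance, with labels $1$ and $2$, on which its regret is not $o(\phi(T))$.
\end{theorem}

\begin{proof}
Increasing $r$ preserves the hypothesis, so assume that $r$ is odd. Put $\Delta=1/(2r+2)$, and for $0\le i\le r$ let $b_i$ be Bernoulli with mean $(r-i)\Delta$. Give $b_i$ the label $\gtie(\{1,2\})$ for even $i$, and the other label for odd $i$. Let $w$ be Bernoulli with mean $\frac12$, with the label and bit tape of $b_r$. Apart from this, all tapes are independent.

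For any positive integers $n_0,\dots,n_r$, the chain $m_{b_0}(n_0)\ge\dots\ge m_{b_r}(n_r)>m_{b_0}(n_0)$ is impossible. The steps that led to \eqref{eq:three} now give
\[
\Delta\le\sum_{i=0}^{r-1}\frac{R_{n_i+n_{i+1}}(b_i,b_{i+1})}{n_{i+1}}
+\frac{2^{n_r}R_{n_r+n_0}(w,b_0)}{n_0}.
\]
Suppose that the regret is $o(\phi(T))$ on all these instances. Set $t_i=\phi^{\circ i}(t)$ and $n_i=\lfloor t_i/2\rfloor$, and let $t\to\infty$. Every $n_i$ tends to infinity, and eventually $t=t_0\ge\dots\ge t_r$. Since $n_i+n_{i+1}\le t_i$, the $i$-th numerator in the sum is $o(\phi(t_i))=o(n_{i+1})$. Since $2^{n_r}\le\sqrt t$ and $n_r+n_0\le t$, the last numerator is $o(\sqrt t\,\phi(t))=o(n_0)$. The right-hand side thus tends to $0$, a contradiction.
\end{proof}

For example, let $\phi(t)=\exp((\log\log t)^2)$ for large $t$. This function outgrows every power of $\log t$, yet $\phi(\phi(t))=\exp(4(\log\log\log t)^2)\le\log t$ for large $t$. \citet{gore2026} ask whether a different design could bring the rate arbitrarily close to polylogarithmic. Theorem~\ref{thm:long} shows that no algorithm in $\Async$ does so on all instances.

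\section{Limitations and Future Work}

Like the original theorem, Theorem~\ref{thm:main} concerns deterministic tie-breaking, and it yields large regret along a sequence of horizons rather than at every large horizon. The proof does not say which of the three instances is the bad one. We have also proved no upper bounds. A natural next question is whether every sufficiently regular rate whose iterates all outgrow $\log t$ can be attained in $\Async$.

\section{Concluding Remarks}

An asynchronous local index algorithm places the histories of all arms on a single scale, through their running minima. If it quickly abandons $y$ for $x$, and $z$ for $y$, it must abandon $z$ for $x$ far more quickly. It then also abandons an optimal arm whose first few rewards happen to look like those of $z$. Inequality~\eqref{eq:three} expresses this conflict at finite horizons, and the impossibility theorem follows from it by one substitution.

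\end{document}
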